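\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\Dom}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\bar\gamma}

\title{\textbf{Post-retirement investment and consumption with a minimum guarantee: L\'evy markets with a Brownian component}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the decumulation problem with a minimum guarantee, a consumption band and a quadratic shortfall loss when asset prices jump. The returns of $d$ risky assets form a L\'evy process with finite mean and a nondegenerate Brownian part. The jumps may have infinite activity and infinite variation. The portfolio weights lie in a polytope that contains the origin and allows a positive risk premium, and this constraint may bind. We prove that the value function is the unique classical solution of the degenerate Hamilton-Jacobi-Bellman (HJB) integro-differential equation, and that a continuous feedback is optimal. This extends a theorem of Dadashi for one Brownian asset to the jump case, which was left open there. We also compute the marginal loss at the safety level. For one asset without short sales, it is finite exactly when the price can jump downwards. An example shows that without the Brownian part the value function need not be differentiable.
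\end{abstract}

\section{Introduction}

We consider a retiree who draws an income from a defined contribution fund until a fixed date and then buys an annuity. The withdrawal rate is confined to a band, the portfolio obeys limits such as a borrowing cap, and the final fund must not fall below a guaranteed amount. Shortfalls from the desired income and the desired annuity are penalized quadratically.

Dadashi \cite{D} studies this problem for one risky asset following a geometric Brownian motion. The main result there is that the value function is the unique classical solution of the HJB equation, and that the associated feedback gives the unique optimal strategy. The proof turns the equation into a linear one by duality. It uses the unconstrained minimizer of the Hamiltonian in the portfolio variable, so it describes the case in which the borrowing cap is not reached. The extension to jump-diffusions is posed as an open problem at the end of \cite{D}. The target-based model goes back to Gerrard et al.\ \cite{GHV1,GHV2}. The guarantee was added, with fixed consumption, by Di Giacinto et al.\ \cite{DFGV}.

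Theorem \ref{main} gives the extension for any number of assets, any L\'evy process of returns with finite mean and nondegenerate Brownian part, and polyhedral portfolio limits that allow a positive risk premium. An upward jump can carry the fund above its target. We do not penalize the excess. When there are no upward jumps, our problem is equivalent to the one with the loss of \cite{D}.

Jumps also change the solution near the safety level. In the Brownian model the marginal loss there is infinite, and the dual transformation of \cite{D} relies on this. Theorem \ref{slope} gives its exact value in general. For one asset without short sales, it is finite as soon as downward jumps are possible, however rare they are. If the worst jump size has positive intensity, the optimal fund falls to the safety level before annuitization with positive probability (Theorem \ref{hit}).

The difficulty is that two different constraints act on the risky position. The portfolio limits are proportional to the whole fund, while jump risk imposes a limit proportional to the surplus over the safety level. Moreover, the equation degenerates at the riskless portfolio. Our key step is an upper bound on the second derivative of the value function. We add a large multiple of the logarithm of the surplus and take the concave envelope. Where the envelope differs from the function, large positions are unprofitable, and small ones can be rescaled without breaking either constraint. This forces the envelope to equal the function. Proving convexity through envelopes is an idea of Alvarez, Lasry and Lions \cite{ALL}. The bound keeps the optimal portfolio away from zero, and classical difference-quotient estimates then give the regularity.

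In Brownian markets, smoothness is proved by duality in \cite{BMZ,FGG}, and on an infinite horizon with borrowing constraints in \cite{Z,TZ}. Ren et al.\ \cite{RWWY} recently obtained a classical solution for a stationary retirement problem with floors on wealth and benefits. Bai and Miao \cite{BM} did so for a degenerate finite-horizon exit problem. Both papers have Brownian noise and an unconstrained position. With jumps, Nutz \cite{N} solves the constrained problem for power utility, where homogeneity removes the wealth variable, and Forsyth \cite{F} treats decumulation numerically. The limit that the worst jump places on a guaranteed portfolio is familiar from portfolio insurance \cite{CT}. Regularity results for second order integro-differential equations, such as \cite{MZ}, assume uniform ellipticity, which fails here.

Section 2 describes the market and Section 3 the control problem. Section 4 states and proves the main theorem. Section 5 studies the safety level, and Section 6 shows that the Brownian part cannot be dropped. Two technical proofs are in the Appendix.

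\section{The Market Model}

Let $B$ be a $d$-dimensional Brownian motion and $\tilde N$ an independent compensated Poisson random measure with intensity $ds\,\nu(dz)$. The interest rate is $r>0$, and the risky prices satisfy
\[
dP^i_t=P^i_{t-}(r\,dt+dR^i_t),\qquad R_t=bt+\sigma B_t+\int_0^t\!\!\int z\,\tilde N(ds,dz).
\]
The vector $\pi$ of fractions invested in the risky assets takes values in a set $K$. The consumption rate $c$ takes values in $[C_2,C_1]$, where $0\le C_2\le C_1$. The fund evolves by
\begin{equation}\label{wealth}
dX_s=(rX_s-c_s)\,ds+X_{s-}\pi_s\cdot dR_s,\qquad X_t=x.
\end{equation}
Define the closed convex set
\[
D=\{\xi\in\Real^d:\ 1+\xi\cdot z\ge0\ \text{for $\nu$-a.e. }z\}.
\]
Except in Section 6, we assume the following.
\begin{itemize}
\item[(H1)] The $d\times d$ matrix $\sigma$ is invertible, $\nu$ is carried by $(-1,\infty)^d$, and $\int(|z|^2\wedge|z|)\,\nu(dz)<\infty$.
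\item[(H2)] $K$ is a compact convex polytope containing $0$.
\item[(H3)] There is $\xi_0\in K\cap D$ with $b\cdot\xi_0>0$.
\end{itemize}
For $d=1$ and $K=[0,L]$ with $L>0$, (H3) says that the risk premium $b$ is positive. The market of \cite{D} is this case with $\nu=0$.

Let $\hat K=\bigcup_{\lambda>0}\lambda K$. The sets $\lambda K$ increase with $\lambda$, and there are $\delta,\sigma_0>0$ such that
\begin{equation}\label{cone}
\{\xi\in\hat K:|\xi|\le\delta\}\subset K,\qquad |\sigma^\top\xi|\ge\sigma_0|\xi|\quad(\xi\in\Real^d).
\end{equation}
Fix the horizon $T$. Let $\Q$ be the measure that removes the drift $b$ by a Girsanov change of $B$ alone. Then $R$ is a $\Q$-martingale, and $d\Q/d\Prob$ and its reciprocal have moments of all orders. Under either measure, for predictable $\theta$,
\begin{equation}\label{bdg}
\E\sup_{s\le T}\Big|\int_0^s\theta\cdot dR\Big|\le C\,\E\Big(\int_0^T|\theta_s|^2ds\Big)^{1/2}.
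\end{equation}
This follows from the Burkholder--Davis--Gundy and Lenglart inequalities for the Brownian part and the small jumps, and from the first moment of $\nu$ for the large jumps. The letter $C$ denotes constants that may change from line to line.

\section{Optimal Control Problem}

Let $0<S<F$ be the safety level and the target for $X_T$. Let $a>0$ be the price of a unit annuity at time $T$, let $\kappa>0$, and let $\eta$ be a positive Lipschitz function on $[0,T]$ that accounts for discounting and survival. A strategy $(\pi,c)$ starting at time $t$ is predictable for the augmented filtration of the increments of $R$ after $t$. It is admissible if $X_T\ge S$ a.s. The value function is the infimum over admissible strategies
\begin{equation}\label{loss}
\tilde V(t,x)=\inf\E\Big[\kappa\int_t^T\eta_s(C_1-c_s)^2ds+\frac{\eta_T}{a^2}(F-X_T)_+^2\Big].
\end{equation}
As in \cite{D}, the safety curve and the target curve are
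\[
S(t)=\frac{C_2}{r}+\Big(S-\frac{C_2}{r}\Big)e^{-r(T-t)},\qquad
F(t)=\frac{C_1}{r}+\Big(F-\frac{C_1}{r}\Big)e^{-r(T-t)}.
\]

We work with the discounted surplus, risky position and extra consumption,
\[
U_s=e^{-rs}(X_s-S(s)),\qquad \theta_s=e^{-rs}X_{s-}\pi_s,\qquad \gamma_s=e^{-rs}(c_s-C_2).
\]
Put $m(s)=e^{-rs}S(s)$, $f(s)=e^{-rs}(F(s)-S(s))$ and $\bg(s)=e^{-rs}(C_1-C_2)$. The functions $m$ and $f$ are smooth, positive and nonincreasing, and $f'=-\bg$. The dynamics and constraints become
\begin{equation}\label{state}
U_s=u+\int_t^s\theta\cdot dR-\int_t^s\gamma_{s'}ds',\qquad \theta_s\in(U_{s-}+m(s))K,\qquad U_T\ge0 .
\end{equation}
With $k(s)=\kappa\eta_se^{2rs}$ and $k_*=\eta_Te^{2rT}/a^2$, the loss is
\[
J=\E\Big[\int_t^T\ell(s,\gamma_s)ds+\Phi(U_T)\Big],
\]
where $\ell(s,\gamma)=k(s)(\bg(s)-\gamma)_+^2$ and $\Phi(u)=k_*(f(T)-u)_+^2$.

A \emph{control} at $(t,u)$ is a predictable pair $(\theta,\gamma)$ satisfying \eqref{state}, with $\gamma$ nonnegative and bounded. Controls that agree $ds\otimes d\Prob$-a.e.\ are identified. Admissible strategies correspond to the controls with $\gamma\le\bg$. Allowing larger $\gamma$ is convenient and, as shown below, does not change the value.

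\begin{prop}\label{absorb}
For every control, $U+\int_t^\cdot\gamma\,ds$ is a $\Q$-martingale and $U\ge0$ on $[t,T]$. After $U$ reaches $0$, the processes $U$, $\theta$ and $\gamma$ vanish. Almost everywhere on $\{U_{s-}>0\}$,
\[
\xi_s:=\theta_s/U_{s-}\in\Xi(s,U_{s-}),\qquad\text{where}\quad \Xi(s,u)=\big(1+m(s)/u\big)K\cap D .
\]
\end{prop}
\begin{proof}
We have $|\theta|\le C(1+|U_-|)$. Applying \eqref{bdg} on short intervals, after localization, gives $\E_\Q\sup|U|<\infty$, and hence the martingale property. So $U_s\ge\E_\Q[U_T|\mathcal F_s]\ge0$, and $U$ and $\gamma$ vanish after $U$ reaches $0$. The continuous quadratic variation $\int|\sigma^\top\theta|^2ds$ then stops growing, so $\theta$ vanishes too. Finally, the expected number of jumps of $U$ to negative values is zero, and it equals $\E\int_t^T\nu\{z:U_{s-}+\theta_s\cdot z<0\}\,ds$.
\end{proof}

Call a control \emph{normal} if $\gamma\le\bg$ and if $(\theta,\gamma)=(0,\bg)$ after the first time $s$ at which $U_s\ge f(s)$. Every control can be made normal without increasing $J$. First replace $\gamma$ by $\gamma\wedge\bg$ and keep $\theta$. This raises $U$ and so preserves \eqref{state}. Then switch to $(0,\bg)$ on reaching the target, after which no loss is incurred. Hence
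\[
V(t,u):=\inf_{\text{controls}}J=\tilde V(t,S(t)+e^{rt}u),\qquad u\ge0 .
\]
Normal controls satisfy $|\theta|\le\bar\theta:=(f(0)+m(0))\max_{\pi\in K}|\pi|$.

\begin{rem}\label{sym}
In \cite{D} the terminal loss is $(F-X_T)^2$, and only $S(t)\le x\le F(t)$ is considered. Suppose that $\pi\cdot z\le0$ for all $\pi\in K$ and $\nu$-a.e.\ $z$. This covers $\nu=0$, and also long positions with downward jumps. Then $U$ cannot jump over $f$. Starting from $U=f$, zero loss forces $\gamma=\bg$ and $U_T\ge f(T)$, hence $U\equiv f$ by the $\Q$-martingale property. So every optimal strategy for \eqref{loss} is normal and has $X_T\le F$. The two losses therefore have the same value and the same optimal strategies.
\end{rem}

\section{The HJB Equation}

Let $\Dom=\{(t,u):0\le t<T,\ 0<u<f(t)\}$. For $\xi\in D$ define
\begin{align*}
\A^\xi W(t,u)&=\tfrac12|\sigma^\top\xi|^2u^2W_{uu}+(b\cdot\xi)\,uW_u+\int\Delta_{u\,\xi\cdot z}W(t,u)\,\nu(dz),\\
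\Delta_yW(t,u)&=W(t,u+y)-W(t,u)-yW_u(t,u).
\end{align*}
The HJB equation is
\begin{equation}\label{hjb}
V_t+\min_{\xi\in\Xi(t,u)}\A^\xi V+\min_{0\le\gamma\le\bg(t)}\{\ell(t,\gamma)-\gamma V_u\}=0\qquad\text{in }\Dom,
\end{equation}
with the conditions
\begin{equation}\label{bc}
V(T,\cdot)=\Phi,\quad V(t,0)=\Phi(0)+\int_t^T\ell(s,0)\,ds,\quad V(t,u)=0\ \text{ for }u\ge f(t).
\end{equation}

\begin{thm}\label{main}
Assume (H1)--(H3).

(a) $V$ is the unique solution of \eqref{hjb}--\eqref{bc} in $C([0,T]\times[0,\infty))\cap C^{1,2}(\Dom)$. The derivatives $V_t$ and $V_{uu}$ belong to $W^{1,p}_{loc}(\Dom)$ for every finite $p$, so they are locally H\"older continuous with every exponent below $1$. For some $C>0$,
\[
1/C\le V_{uu}\le C/u^2\qquad\text{in }\Dom .
\]

(b) The minimizers in \eqref{hjb} are unique and continuous on $\Dom$. They are denoted by $\xi^*$ and $\gamma^*=(\bg+V_u/(2k))_+$, and we set $\xi^*=0$ outside $\Dom$. For $(t,u)\in\Dom$, the closed loop equation
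\begin{equation}\label{loop}
dU_s=U_{s-}\xi^*(s,U_{s-})\cdot dR_s-\gamma^*(s,U_s)\,ds,\qquad U_t=u,
\end{equation}
has a unique strong solution up to its exit time from $\Dom$. Continue it with the control $(0,0)$ if it exits at the safety level, and with $(0,\bg)$ if it exits at or above the target. The resulting control is optimal, and it is the only optimal normal control.
\end{thm}

The change of variables is smooth, so $\tilde V$ has the same regularity between the two curves. The optimal strategy there is $\pi=(1-S(t)/x)\,\xi^*$ and $c=C_2+e^{rt}\gamma^*$.

\subsection{Convexity and dynamic programming}

\begin{prop}\label{convex}
At every $(t,u)$ there is an optimal normal control. The function $V$ satisfies \eqref{bc}, $V(t,\cdot)$ is nonincreasing, and $\sqrt{V(t,\cdot)}$ is convex. Moreover $\sqrt{V(t,u)}\ge c_0(f(t)-u)$ for a constant $c_0>0$. In particular, $V(t,\cdot)$ is convex on $[0,\infty)$ and strictly convex on $[0,f(t)]$.
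\end{prop}
\begin{proof}
Since $U\ge0$ for every control, the set of triples $(u,\theta,\gamma)$ satisfying \eqref{state} is convex. On this set $\sqrt J$ is an $L^2$ norm of nonnegative convex functions, so it is convex. Hence $\sqrt V$ is convex. By \eqref{bdg}, the controls with $|\theta|\le\bar\theta$ and $\gamma\le\bg$ form a closed bounded convex subset of $L^2(ds\otimes d\Prob)$ on which $J$ is continuous. So the minimum is attained.

A control at $(t,u)$ is also a control at $(t,u')$ for $u'>u$, with no larger loss. This gives monotonicity. The conditions \eqref{bc} follow from Proposition \ref{absorb} and from the control $(0,\bg)$. Finally, the martingale property and the Cauchy--Schwarz inequality give
\[
f(t)-u=\E_\Q\Big[f(T)-U_T+\int_t^T(\bg-\gamma)\,ds\Big]\le C\sqrt J .
\]
Thus on $[0,f(t)]$ the function $\sqrt{V(t,\cdot)}$ is convex and strictly decreasing, and its square is strictly convex.
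\end{proof}

Put $A=\sup V<\infty$. By convexity, the one-sided derivatives satisfy
\begin{equation}\label{grad}
0\le-uV_u\le A,\qquad -V_u\ge c_0^2\,(f(t)-u)\qquad(u>0).
\end{equation}

\begin{prop}\label{cont}
For all $s,t\in[0,T]$ and $u\ge0$,
\[
V(t,0)-V(t,u)\le C\sqrt u,\qquad |V(t,u)-V(s,u)|\le C|t-s| .
\]
In particular, $V$ is uniformly continuous on $[0,T]\times[0,\infty)$.
\end{prop}
The proof is in the Appendix.

\begin{prop}\label{dpp}
For every control at $(t,u)$, the bounded process
\[
Y_s=V(s,U_s)+\int_t^s\ell(s',\gamma_{s'})\,ds'
\]
is a submartingale. It is a martingale if and only if the control is optimal. The optimal normal control is unique.
\end{prop}
\begin{proof}
Fix $s$. Partition $[0,\infty)$ into finitely many intervals $[u_i,u_{i+1})$ on which $V(s,\cdot)$ varies by less than $\eps$. On $\{U_s\in[u_i,u_{i+1})\}$, continue with an optimal control for $(s,u_i)$. This gives $V(t,u)\le\E Y_s+\eps$, and $\eps$ is arbitrary. Since $R$ has independent increments, the remaining part of a control is, conditionally on the path up to any earlier time, a control at the current state. The same inequality therefore holds conditionally, so $Y$ is a submartingale. The second claim follows from $Y_t=V(t,u)$ and $\E Y_T=J$.

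Take two optimal normal controls. Their average is optimal too, so the three processes $Y$ have the same constant expectation. Strict convexity gives $\gamma^1=\gamma^2$ and $U^1_s\wedge f(s)=U^2_s\wedge f(s)$ for all $s$. So the two surpluses reach the target at the same time and agree before it. The continuous quadratic variation of $U^1-U^2$ shows that $\theta^1=\theta^2$ until then. Afterwards both vanish.
\end{proof}

We use Dynkin's formula, with generator $\partial_t+\A^{\xi_s}-\gamma_s\partial_u$, up to the exit time from a compact subset of $[0,T)\times(0,\infty)$. It holds for a bounded continuous function that is $C^{1,2}$ only near that set. Indeed, after a cutoff, the rest of the function enters only through the last jump, to which the compensation formula applies.

We also need a pointwise version. Call a bounded continuous function $W$ \emph{regular} at $(t,u)\in[0,T)\times(0,\infty)$ if there are numbers $W_t,W_u,W_{uu}$ such that, as $s\downarrow t$ and $v\to u$,
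\begin{align*}
W(s,v)={}&W(t,u)+W_t\,(s-t)+W_u\,(v-u)+\tfrac12W_{uu}\,(v-u)^2\\
&+o\big(s-t+(v-u)^2\big).
\end{align*}
Then $\A^\xi W(t,u)$ is well defined and continuous in $\xi\in D$.

\begin{lem}\label{dynkin}
Let $W$ be regular at $(t,u)$, and fix a control at $(t,u)$. Let $\tau_h$ be the exit time of $(s,U_s)$ from $[t,t+h)\times(u-h,u+h)$. As $h\downarrow0$,
\[
\E W(\tau_h,U_{\tau_h})-W(t,u)=\E\int_t^{\tau_h}\big(W_t+\A^{\xi_s}W-\gamma_sW_u\big)(t,u)\,ds+o\big(\E[\tau_h-t]\big).
\]
\end{lem}
The proof is in the Appendix. Given $\xi\in D$ and $\gamma\ge0$, the \emph{proportional pair} $(\xi,\gamma)$ at $(t,u)$ is $\theta_s=\xi U_{s-}$, $\gamma_s=\gamma U_{s-}/u$ up to $\tau_{h_0}$, and zero afterwards. Here $h_0<u/2$ is fixed and small. Its surplus is nonnegative because $\xi\in D$.

\subsection{An upper bound for the second derivative}

\begin{thm}\label{semi}
There is a constant $M$ such that $u\mapsto V(t,u)+M\log u$ is concave on $(0,\infty)$ for every $t$. Hence $V(t,\cdot)\in C^{1,1}_{loc}(0,\infty)$ and $0\le u^2V_{uu}\le M$.
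\end{thm}
\begin{proof}
Put $\delta_0=\delta m(T)/4$ and $M(t)=M_0+M_1(T-t)$, where
\[
M_0=\max\Big\{2A,\ 2k_*f(T)^2,\ \frac{4|b|Af(0)}{\sigma_0^2\delta_0}\Big\},\qquad M_1=32\,\bg(0)^2\max k .
\]
Define $W$ by letting $W(t,u)+M(t)\log u$ be the least concave majorant of $V(t,u)+M(t)\log u$ on $u>0$. Then $V\le W\le A$. We show that $W=V$.

\emph{Step 1: a formula for $W$.} Let $(u_1,u_2)$ be a component of the open set $\{u:W(t,u)>V(t,u)\}$. The majorant is affine on it, say with slope $p$. Since $W$ is bounded, $0<u_1<u_2<\infty$. At $u_1$ and $u_2$ this affine function touches $V+M(t)\log u$ from above. As $V$ is convex, it is differentiable at both points, and \eqref{grad} gives
\[
pu_i=M(t)+u_iV_u(t,u_i)\in[M(t)-A,\,M(t)] .
\]
So $u_2\le2u_1$. Together with Jensen's inequality, this yields
\begin{equation}\label{env}
W(t,u)=\max\big\langle V(t,\rho u)+M(t)\log\rho\big\rangle .
\end{equation}
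Here $\langle\cdot\rangle$ is the average over $\rho$, and the maximum is over all probability laws on $[\frac12,2]$ with $\langle\rho\rangle=1$.

By \eqref{env}, $W$ is convex and nonincreasing in $u$, Lipschitz in $t$, and continuous on $[0,T]\times[0,\infty)$. In particular $0\le-uW_u\le A$. Also $W=V$ for $u=0$ and for $u\ge2f(0)$. Since $u^2\Phi''\le M_0$, we have $W=V$ for $t=T$. So for $\eps>0$, the set $\{W-V\ge\eps\}$ is a compact subset of the relatively open set
\[
G=\{W>V\}\subset[0,T)\times(0,2f(0)).
\]
On each rectangle contained in $G$,
\begin{equation}\label{local}
W(t,u)=w_0(t)+w_1(t)u-M(t)\log u
\end{equation}
with Lipschitz functions $w_0,w_1$. Countably many rectangles cover $G$. Hence, outside a null set of times, $W$ is regular at every point of $G$, and $u^2W_{uu}=M(t)$ there.

\emph{Step 2: at such a point, for all $\xi\in\Xi(t,u)$ and $\gamma\in[0,\bg(t)]$,}
\begin{equation}\label{sub}
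W_t+\A^\xi W-\gamma W_u+\ell(t,\gamma)\ge0 .
\end{equation}
Suppose first that $u|\xi|\le\delta_0$. Let $(\theta_s,\gamma_s)$ be the proportional pair $(\xi,\gamma)$, with surplus $U$. For $\rho\in[\frac12,2]$ we have $\rho\theta_s\in\hat K$ and $|\rho\theta_s|\le4\delta_0$, so $\rho\theta_s\in m(T)K$ by \eqref{cone}. Thus $(\rho\theta_s,\rho\gamma_s)$ is a control at $(t,\rho u)$ with surplus $\rho U$. Proposition \ref{dpp} gives
\begin{equation}\label{scaled}
V(t,\rho u)\le\E\Big[V(\tau_h,\rho U_{\tau_h})+\int_t^{\tau_h}\ell(s,\rho\gamma_s)\,ds\Big].
\end{equation}
Choose a maximizing law in \eqref{env} at $(t,u)$, and set $e_0=-\langle\log\rho\rangle$. On $(0,2]$ we have $\rho-1-\log\rho\ge(\rho-1)^2/8$, so $\langle(\rho-1)^2\rangle\le8e_0$. Since $\ell_{\gamma\gamma}\le2k$ and $\gamma_s\le2\bg(0)$,
\[
\langle\ell(s,\rho\gamma_s)\rangle\le\ell(s,\gamma_s)+k(s)\gamma_s^2\langle(\rho-1)^2\rangle\le\ell(s,\gamma_s)+M_1e_0 .
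\]
Average \eqref{scaled} and subtract $M(t)e_0$. Since $M(t)-M_1(\tau_h-t)=M(\tau_h)$, we get
\begin{align*}
W(t,u)&\le\E\Big[\langle V(\tau_h,\rho U_{\tau_h})\rangle-M(\tau_h)e_0+\int_t^{\tau_h}\ell(s,\gamma_s)\,ds\Big]\\
&\le\E\Big[W(\tau_h,U_{\tau_h})+\int_t^{\tau_h}\ell(s,\gamma_s)\,ds\Big].
\end{align*}
Lemma \ref{dynkin} now gives \eqref{sub}.

Suppose next that $u|\xi|>\delta_0$, so that $|\xi|>\delta_0/(2f(0))$. The jump integral is nonnegative because $W$ is convex. Therefore
\[
\A^\xi W\ge\tfrac12\sigma_0^2|\xi|^2M_0-|b|A|\xi|\ge0 ,
\]
and \eqref{sub} follows from the case $\xi=0$.

\emph{Step 3: $G$ is empty.} Suppose that $(W-V)(t,u)>\eps>0$. Follow the optimal normal control from $(t,u)$ until the first time $\tau\le T$ at which $(W-V)(\tau,U_\tau)\le\eps$. By \eqref{local}, $W$ is locally a sum of products of Lipschitz functions of time and smooth functions. So Dynkin's formula applies, after a partition of unity. By \eqref{sub} and Proposition \ref{dpp},
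\[
W(t,u)\le\E\Big[W(\tau,U_\tau)+\int_t^\tau\ell(s,\gamma_s)\,ds\Big]\le\eps+\E Y_\tau=\eps+V(t,u).
\]
This is a contradiction. So $W=V$, and we may take $M=M(0)$.
\end{proof}

\subsection{Classical solution}

The weak derivatives $V_t$, $uV_u$ and $u^2V_{uu}$ are now known to be bounded. It follows that $V$ is regular at almost every point, with the weak derivatives as coefficients. To see this, take a parabolic Lebesgue point $(t,u)$ of $V_t$ and $V_{uu}$. The functions
\[
(s,v)\mapsto h^{-2}\big[V(t+h^2s,u+hv)-V(t,u)-hvV_u(t,u)\big]
\]
are locally bounded and equicontinuous. Every limit as $h\to0$ equals $sV_t(t,u)+\frac12v^2V_{uu}(t,u)$.

At a regular point $P=(t,u)$, write $\mathcal H(P)=\min_{\xi\in\Xi(P)}\A^\xi V(P)$. The map $\xi\mapsto\A^\xi V(P)$ is convex and vanishes at $0$. It is bounded on bounded subsets of $D$, uniformly in $P$: use Theorem \ref{semi} for small jumps, and $0\le V\le A$ and \eqref{grad} for the others.

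Let $P,P'$ range over a compact subset of $[0,T)\times(0,\infty)$. Then $\lambda\,\Xi(P)\subset\Xi(P')$ for some $\lambda\in(0,1]$ with $1-\lambda\le C|P-P'|$. Since $\A^{\lambda\xi}V\le\lambda\A^\xi V$, we obtain for regular $P'$
\begin{equation}\label{transfer}
\mathcal H(P')\le\A^\xi V(P')+C|P-P'|\qquad\text{for all }\xi\in\Xi(P).
\end{equation}

\begin{prop}\label{ae}
Equation \eqref{hjb} holds at every regular point of $\Dom$. At the regular points of a compact subset of $\Dom$, all minimizers $\xi$ satisfy $1/C\le|\xi|\le C$.
\end{prop}
\begin{proof}
Let $\xi\in\Xi(t,u)$, $\gamma\in[0,\bg(t)]$ and $0<\lambda<1$. The proportional pair $(\lambda\xi,\gamma)$ is a control if $h_0$ is small. Apply Proposition \ref{dpp} and Lemma \ref{dynkin}, and let $\lambda\uparrow1$. This shows that the left side of \eqref{hjb} is nonnegative. For the optimal normal control, $Y$ is a martingale. Before $\tau_h$ we have $\gamma_s\le\bg(t)$ and, by \eqref{transfer}, $\A^{\xi_s}V(t,u)\ge\mathcal H(t,u)-Ch$. Lemma \ref{dynkin} gives the opposite inequality.

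The upper bound on $|\xi|$ follows from the definition of $\Xi$. For the lower bound, take $\eps\le\frac12$ and $y=\eps u\,\xi_0\cdot z$. Then $y\ge-u/2$, so Theorem \ref{semi} and \eqref{grad} give
\[
0\le\Delta_yV\le C\min\{\eps^2|z|^2,\eps|z|\}.
\]
By dominated convergence, $\A^{\eps\xi_0}V=\eps(b\cdot\xi_0)uV_u+o(\eps)$ uniformly. By (H3) and \eqref{grad}, $\mathcal H$ is at most a negative constant on the compact set. On the other hand, convexity gives $\A^\xi V\ge-|b|A|\xi|$ for every $\xi\in D$.
\end{proof}

We write $W^{1,2}_p$ for the space of functions $g$ with $g,g_t,g_u,g_{uu}\in L^p$. Two classical facts are used below, for $1<p<\infty$. The uncentred Hardy--Littlewood maximal operator $\mathcal M$ in the variable $u$ is bounded on $L^p(\Real)$ \cite[Ch.~I]{St}. If $\alpha>0$ is constant and $\psi\in W^{1,2}_p((0,T)\times\Real)$ vanishes near $t=T$, then \cite[Ch.~IV]{LSU}
\begin{equation}\label{cz}
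\|\psi_t\|_p+\|\psi_{uu}\|_p\le C(p,\alpha)\,\|\psi_t+\alpha\psi_{uu}\|_p .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(a)]
\emph{Step 1: difference quotients.} Let $\mathcal R\subset\Dom$ be a compact rectangle. Let $\zeta\ge0$ be smooth, with support in the interior of $\mathcal R$ relative to $\Dom$. Thus $\zeta$ need not vanish at $t=0$. For $P=(t,u)$ and small $h>0$, let $P^h$ be either the dilation $(t,e^hu)$ or the time shift $(t+h,u)$. Put
\[
\phi(P)=\frac{V(P^h)-V(P)}h,\qquad \psi=\zeta\phi .
\]
By \eqref{grad} and Proposition \ref{cont}, $|\phi|\le C$ for all $u\ge0$. Here and below, the constants do not depend on $h$.

Both operations commute with $\partial_t$ and with $\A^\xi$. The last term of \eqref{hjb} is locally Lipschitz in $(t,V_u)$. Let $\xi$ and $\xi'$ be minimizers at $P$ and $P^h$. Subtract the equations at these two points and use \eqref{transfer} in both directions. Almost everywhere in $\mathcal R$,
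\begin{equation}\label{dq}
\phi_t+\A^\xi\phi\ge-C(1+|\phi_u|),\qquad \phi_t+\A^{\xi'}\phi\le C(1+|\phi_u|).
\end{equation}

We multiply by $\zeta$ and estimate the jump terms. Omitting the variable $t$,
\[
\zeta\Delta_y\phi=\Delta_y\psi-\phi(u+y)\,\Delta_y\zeta-y\,\zeta_u\,\big(\phi(u+y)-\phi(u)\big).
\]
Put $g=\mathcal M\big(1_{\mathcal R}(1+|\phi_u|)\big)$. For small $|y|$, this identity gives $|\zeta\Delta_y\phi|\le y^2(\mathcal M\psi_{uu}+Cg)$ on the support of $\zeta$. We use this bound for $|z|\le z_0$. For $|z|>z_0$ we use $|\Delta_y\phi|\le C+|y\phi_u|$. The integral $\int_{|z|\le z_0}|z|^2\nu(dz)$ tends to $0$ with $z_0$. So for every $\omega>0$, \eqref{dq} gives
\begin{equation}\label{lin}
\psi_t+\alpha\psi_{uu}\ge-\mathcal E,\qquad \psi_t+\alpha'\psi_{uu}\le\mathcal E,\qquad \mathcal E=\omega\,\mathcal M\psi_{uu}+C_\omega\,g
\end{equation}
a.e.\ on the support of $\zeta$. Here $\alpha=\frac12u^2|\sigma^\top\xi|^2$ and $\alpha'=\frac12u^2|\sigma^\top\xi'|^2$. By Proposition \ref{ae}, both lie in a fixed interval $[\alpha_0,\alpha_1]$ with $\alpha_0>0$.

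\emph{Step 2: $L^2$ estimates.} Use the first inequality of \eqref{lin} where $\psi_{uu}<0$ and the second where $\psi_{uu}\ge0$. This gives the first of the bounds
\begin{equation}\label{energy}
\alpha_0\psi_{uu}^2+\psi_t\psi_{uu}\le\mathcal E|\psi_{uu}|,\qquad |\psi_t|\le\alpha_1|\psi_{uu}|+\mathcal E ,
\end{equation}
and the second is immediate from \eqref{lin}. For fixed $h$, the function $\psi$ lies in $W^{1,2}_\infty$, has bounded support and vanishes near $T$. Hence $\iint\psi_t\psi_{uu}=\frac12\int\psi_u(0,u)^2du\ge0$. Integrating \eqref{energy} and choosing $\omega$ small, we get
\begin{equation}\label{l2}
\|\psi_t\|_2+\|\psi_{uu}\|_2\le C\big(1+\|\phi_u\|_{L^2(\mathcal R)}\big).
\end{equation}
For the dilation, $\phi_u$ is bounded on $\mathcal R$ by Theorem \ref{semi}. Letting $h\to0$ gives $V_u\in W^{1,2}_{2,loc}(\Dom)$. In particular $V_{ut}\in L^2_{loc}$, so the right side of \eqref{l2} is bounded for the time shift too. Hence $V_t\in W^{1,2}_{2,loc}(\Dom)$.

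\emph{Step 3: continuity of the derivatives.} A function $w$ with bounded support, $w_t\in L^2$ and $w_u\in L^\infty_tL^2_u$ is continuous, because
\[
\|w(t)-w(s)\|_\infty^2\le2\|w(t)-w(s)\|_2\,\|w_u(t)-w_u(s)\|_2\le C|t-s|^{1/2}.
\]
The identity $\frac d{dt}\int w_u^2=-2\int w_tw_{uu}$ shows that $\zeta V_u$ and $\zeta V_t$ are such functions. In particular, $V_{tu}$ is locally in $L^\infty_tL^2_u$. So for the dilation, both $\psi_t$ and $g$ are bounded in $L^\infty_tL^2_u$.

By \eqref{energy}, $\alpha_0|\psi_{uu}|\le|\psi_t|+\mathcal E$. Taking $L^2$ norms at a fixed time, with $\omega$ small, bounds $\psi_{uu}$ in $L^\infty_tL^2_u$. Thus $V_{uuu}$ is locally in $L^\infty_tL^2_u$. By Step 2, $V_{uut}\in L^2_{loc}$. So $V_{uu}$ is continuous as well. Hence $V\in C^{1,2}(\Dom)$, and \eqref{hjb} holds everywhere in $\Dom$ by Proposition \ref{ae}.

\emph{Step 4: the minimizer and $L^p$ estimates.} By Proposition \ref{convex}, $v=\sqrt V$ is convex in $u$ and $v_u\le-c_0$ in $\Dom$. So $V_{uu}\ge2v_u^2\ge2c_0^2$. Therefore $\A^\xi V(P)$ is strictly convex in $\xi$. It is jointly continuous in $(P,\xi)$, and the compact convex set $\Xi(P)$ depends continuously on $P$. Hence the minimizer $\xi^*$ is unique and continuous.

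Fix $p\in(2,\infty)$ and a point of $\Dom$, and let $\alpha_*$ be the value of $\frac12u^2|\sigma^\top\xi^*|^2$ there. If $\zeta$ is supported close to this point and $h$ is small, then $\alpha$ and $\alpha'$ are within $\omega$ of $\alpha_*$. So \eqref{lin} gives
\[
|\psi_t+\alpha_*\psi_{uu}|\le\omega|\psi_{uu}|+\mathcal E .
\]
For small $\omega$, \eqref{cz} yields \eqref{l2} with $p$ in place of $2$. As in Step 2, first $V_u$ and then $V_t$ belong to $W^{1,2}_{p,loc}(\Dom)$. Thus $V_t,V_{uu}\in W^{1,p}_{loc}(\Dom)$, and Morrey's embedding gives the H\"older continuity.

\emph{Step 5: uniqueness.} Let $W^1,W^2$ be two solutions with $\sup(W^1-W^2)>0$. They agree outside $\Dom$. For small $\eps>0$, the function $W^1-W^2-\eps(T-t)$ has a positive global maximum at a point of $\Dom$. There $W^1_t\le W^2_t-\eps$, $W^1_u=W^2_u$, and $\A^\xi W^1\le\A^\xi W^2$ for all $\xi\in D$. This contradicts \eqref{hjb}.
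\end{proof}

\subsection{Verification theorem}

As in \cite{D}, uniqueness for the closed loop equation is deduced from uniqueness of the optimal control.

\begin{proof}[Proof of Theorem \ref{main}(b)]
The claims about $\xi^*$ were proved in Step 4, and the formula for $\gamma^*$ is elementary. Take a normal control at $(t,u)\in\Dom$, and let $\tau$ be the exit time from $\Dom$. For $s<\tau$ put
\[
I_s=(V_t+\A^{\xi_s}V-\gamma_sV_u)(s,U_{s})+\ell(s,\gamma_s).
\]
By \eqref{hjb}, $I_s\ge0$ a.e., with equality exactly when $(\xi_s,\gamma_s)=(\xi^*,\gamma^*)(s,U_s)$.

Let $\tau_n$ be the exit times from an exhaustion of $\Dom$ by relatively open sets with compact closure in $\Dom$. Dynkin's formula gives $\E Y_{\tau_n}=V(t,u)+\E\int_t^{\tau_n}I_s\,ds$. The process $U$ is quasi-left-continuous, because it jumps only when $R$ does. So $\tau_n\uparrow\tau$ and $U_{\tau_n}\to U_\tau$ a.s. After $\tau$ the process $Y$ is constant, by \eqref{bc}, normality and Proposition \ref{absorb}. Hence
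\[
J=V(t,u)+\E\int_t^\tau I_s\,ds .
\]
So a normal control is optimal if and only if it follows the feedback until $\tau$.

An optimal normal control exists, so \eqref{loop} has a strong solution. Conversely, any solution stays nonnegative up to and including its exit time, since $\xi^*\in D$. Continued as in the statement, it defines a normal control, which is therefore optimal. Proposition \ref{dpp} gives uniqueness.
\end{proof}

\section{The Safety Level}

Define
\[
\Lambda=\sup\{b\cdot\xi:\ \xi\in\hat K\cap D\}\in(0,\infty].
\]
This is the best expected growth rate of a small surplus that respects the guarantee. For $d=1$ and $K=[0,L]$, let $j\in[0,1]$ be the essential supremum under $\nu$ of the sizes of the downward jumps, with $j=0$ if there are none. Then $\Lambda=b/j$, which is finite exactly when $j>0$.

\begin{thm}\label{slope}
Assume (H1)--(H3) and let $t<T$. If $\Lambda=\infty$, then $\tilde V_x(t,S(t)+)=-\infty$. If $\Lambda<\infty$, then
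\begin{align*}
-\tilde V_x(t,S(t)+)=2\max\Big\{&\frac{\eta_T(F-S)}{a^2}\,e^{(r+\Lambda)(T-t)},\\
&\kappa(C_1-C_2)\max_{t\le s\le T}\eta_s\,e^{(r+\Lambda)(s-t)}\Big\}.
\end{align*}
\end{thm}
\begin{proof}
Put $p(t)=-V_u(t,0+)=-e^{rt}\tilde V_x(t,S(t)+)$ and
\[
p_\lambda(t)=2\max\Big\{k_*f(T)e^{\lambda(T-t)},\ \max_{t\le s\le T}k(s)\bg(s)e^{\lambda(s-t)}\Big\},\qquad p_\infty=\infty .
\]
We must show that $p=p_\Lambda$.

Let $\Lambda<\infty$. A normal control satisfies $b\cdot\theta_s\le\Lambda U_{s-}$, so
\[
\E\Big[e^{-\Lambda(T-t)}U_T+\int_t^Te^{-\Lambda(s-t)}\gamma_s\,ds\Big]\le u .
\]
The functions $\ell(s,\cdot)$ and $\Phi$ lie above their tangents at $0$. Hence
\[
J\ge V(t,0)-2\,\E\Big[k_*f(T)U_T+\int_t^Tk\bg\,\gamma_s\,ds\Big]\ge V(t,0)-p_\Lambda(t)\,u ,
\]
which gives $p\le p_\Lambda$.

Conversely, take $\xi\in\hat K\cap D$ and a bounded deterministic function $q\ge0$. Let $Z\ge0$ solve $dZ_s=Z_{s-}(\xi\cdot dR_s-q(s)ds)$ with $Z_t=1$. Use $(u\xi Z_-,uqZ_-)$ until $uZ$ exceeds $\delta m(T)/(1+|\xi|)$, and zero afterwards. By \eqref{cone}, this is a control at $(t,u)$. Almost surely it is not stopped once $u$ is small enough. The functions $\ell(s,\cdot)$ and $\Phi$ are nonincreasing, so Fatou's lemma applies to $(V(t,0)-J)/u$ and gives
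\[
p(t)\ge2k_*f(T)\,\E Z_T+2\int_t^Tk\bg\,q\,\E Z_s\,ds,\qquad \E Z_s=e^{b\cdot\xi(s-t)-\int_t^sq}.
\]
Take first $q=0$, and then $q=n1_{[s,T]}$ with $s<T$ and $n\to\infty$. This gives $p\ge p_{b\cdot\xi}$. Finally let $b\cdot\xi\uparrow\Lambda$.
\end{proof}

For one asset with a given risk premium, the marginal loss thus depends on the worst jump. It does not depend on the volatility, the jump intensity or the cap $L$.

\begin{thm}\label{hit}
Assume (H1)--(H3), and let $U$ be the optimal surplus from $(t,u)\in\Dom$.

(a) If $\Lambda=\infty$, then a.s.\ $U_s>0$ for all $s<T$.

(b) If $d=1$, $K=[0,L]$, $j>0$ and $\nu(\{-j\})>0$, then $\Prob(U_s=0)>0$ for every $s\in(t,T)$.
\end{thm}
\begin{proof}
(a) Fix $s<T$. The optimal control multiplied by $1-\eps$ is a control at $(t,u)$, with surplus $(1-\eps)U+\eps u$. Convexity gives $V(s,(1-\eps)v)\le V(s,v)+A\eps$. Comparing the two processes $Y$ of Proposition \ref{dpp}, we find
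\[
\Prob(U_s=0)\,\big(V(s,0)-V(s,\eps u)\big)\le C\eps .
\]
Since $p(s)=\infty$, the probability is zero. The claim follows because $0$ is absorbing.

(b) By Theorem \ref{slope}, $V_u$ is bounded, and its value $-p(s)$ at $0$ is continuous in $s$. The left derivative of $\xi\mapsto v^{-1}\A^\xi V(s,v)$ at $\xi=1/j$ is
\[
\Gamma(s,v)=bV_u+\frac{\sigma^2}{j}\,vV_{uu}+\int z\,\big[V_u(s,v+vz/j)-V_u(s,v)\big]\,\nu(dz).
\]
It is continuous on $\Dom$. Fix $s\in(t,T)$, integrate against $dv/v$ over $[\eps,2\eps]$, and let $\eps\to0$. The first term tends to $-b\,p(s)\log2<0$ and the second to $0$. In the third, the $v$-integral of the bracket tends to $0$ for each $z$ and is bounded by $C(1\wedge|z|)$. So the third term tends to $0$ too.

Hence $\Gamma(s,v_0)<0$ for arbitrarily small $v_0$. For small $v$ we have $\Xi=[0,1/j]$. So $\xi^*=1/j$ on a neighbourhood $G_0$ of some point $(s,v_0)\in\Dom$. A jump of $R$ of size $-j$ from $G_0$ sends $U$ to $0$. By the compensation formula, it suffices to show that $U$ spends positive time in $G_0$ before $s$ with positive probability.

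Join $(t,u)$ to $(s,v_0)$ by the graph of a smooth function $y$ inside $\Dom$. Put $q(s',v)=\eps^2-(v-y(s'))^2$ and $\varphi=q_+^3$. For small $\eps$, the tube $\{q\ge0,\ t\le s'\le s\}$ lies in $\Dom$, and its final part lies in $G_0$. In the tube, the coefficients of \eqref{loop} are bounded and the volatility is bounded away from zero. Also
\[
\varphi_{vv}=6q(4\eps^2-5q),\qquad |\varphi_{s'}|+|\varphi_v|\le Cq^2 .
\]
Where $0<q\le\eps^2/2$, sufficiently small jumps contribute a nonnegative amount to the generator, by local convexity of $\varphi$. The other jumps contribute at least $-Cq^2$. So the generator applied to $\varphi$ is at least $q/C-Cq^2\ge-C'\varphi$ there. In the rest of the tube it is bounded, so it is again at least $-C'\varphi$. Thus $e^{C's'}\varphi(s',U_{s'})$, stopped on leaving the tube, is a submartingale. It starts at a positive value and vanishes on exit. So $U$ stays in the tube up to time $s$ with positive probability.
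\end{proof}

\section{A Market without Brownian Component}

\begin{prop}
Let $d=1$, $K=[0,1]$, $C_1=C_2=0$ and $F=13S$. Let $R$ be the compound Poisson process with $\nu=\delta_{-1/2}+2\delta_{1/2}$, so that $b=\frac12$ and $\sigma=0$. All assumptions hold except the invertibility of $\sigma$. For every $t<T$, the function $\tilde V(t,\cdot)$ is not differentiable at $x=2S(t)$.
\end{prop}
\begin{proof}
Here $m$ is constant, $f=12m$, $\Lambda=1$, and the point in question is $u=m$. The constraint is $0\le\theta\le\min\{2u,u+m\}$. The surplus is constant between jumps, so conditioning on the first jump gives
\begin{align*}
V(t,u)&=e^{-3(T-t)}\Phi(u)+\int_t^Te^{-3(s-t)}H(s,u)\,ds,\\
H(s,u)&=\min_\theta\big\{V(s,u-\theta/2)+2V(s,u+\theta/2)\big\}.
\end{align*}
The functions $V(s,\cdot)$ and $H(s,\cdot)$ are convex, so kinks cannot cancel in this formula. It suffices to show that $H(s,\cdot)$ has a kink at $m$ for all $s$ near $T$.

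Rescale the loss so that $\Phi'(v)=-1+v/(12m)$ on $[0,f]$. As $s\to T$, $V(s,\cdot)\to\Phi$ uniformly. The proof of the upper bound in Theorem \ref{slope} does not use $\sigma$, and it gives $V_u(s,0+)\ge-e^{T-s}$. By convexity, the one-sided derivatives of $V(s,\cdot)$ converge to $\Phi'$ uniformly on $[0,3m]$.

For $u$ near $m$, the $\theta$-derivative of the expression in braces is therefore at most $\frac12-\frac34+o(1)<0$. So the largest allowed $\theta$ is optimal, and near $m$
\[
H(s,u)=\begin{cases}V(s,0)+2V(s,2u),&u\le m,\\[2pt] V\big(s,\frac{u-m}2\big)+2V\big(s,\frac{3u+m}2\big),&u\ge m.\end{cases}
\]
As $s\to T$, the left derivative at $m$ tends to $4\Phi'(2m)=-\frac{10}3$. The right derivative tends to $\frac12\Phi'(0)+3\Phi'(2m)=-3$.
\end{proof}

\section{Conclusions}

Under (H1)--(H3), the guaranteed decumulation problem with quadratic shortfall loss has a classical value function and a continuous optimal feedback, whether or not the portfolio limits bind. The marginal loss at the safety level is explicit and is governed by the single number $\Lambda$. The Brownian component cannot be removed from the theorem, since the point where the two constraints exchange roles can then produce a kink.

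We have not treated a loss that also penalizes wealth above the target when upward jumps are possible. Numerical methods for \eqref{hjb} and a stochastic interest rate also remain to be studied.

\section{Appendix}

\noindent\textbf{Proof of Proposition \ref{cont}.}
For a normal control at $(t,u)$, the variable $\Theta=U_T\wedge f(T)+\int_t^T\gamma\,ds$ lies in $[0,f(0)]$, and $\E_\Q\Theta\le u$. Hence
\[
V(t,0)-J\le C\,\E\Theta\le C(\E_\Q\Theta^2)^{1/2}\le C\sqrt u .
\]

Let $t<t+h\le T$. Using the zero control on $[t,t+h]$ gives $V(t,u)\le V(t+h,u)+Ch$.

For the opposite bound, let $(\theta,\gamma)$ be an optimal normal control at $(t,u)$, with surplus $U$. Put $\lambda=\min_{0\le s\le T-h}m(s+h)/m(s)$, so that $1-Ch\le\lambda\le1$. Restrict the control to $[t,T-h]$, multiply it by $\lambda$, and apply it to the increments of $R$ after $t+h$. Since $\lambda(U_{s-}+m(s))\le\lambda U_{s-}+m(s+h)$, this is a control at $(t+h,\lambda u)$. Its terminal surplus has the law of $\lambda U_{T-h}$. Convexity gives $\Phi(\lambda v)\le\Phi(v)+(1-\lambda)\Phi(0)$, and $\ell$ is Lipschitz. Therefore
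\[
V(t+h,u)\le V(t+h,\lambda u)\le\E\Big[\int_t^{T-h}\ell(s,\gamma_s)\,ds+\Phi(U_{T-h})\Big]+Ch .
\]
Moreover $\E[U_T|\mathcal F_{T-h}]\le U_{T-h}+|b|\bar\theta h$. The function $\Phi$ is convex, nonincreasing and Lipschitz on $[0,\infty)$, so Jensen's inequality gives $\E\Phi(U_{T-h})\le\E\Phi(U_T)+Ch$. Thus $V(t+h,u)\le V(t,u)+Ch$.

Joint continuity follows from these bounds and convexity. It is uniform because $V$ vanishes for $u\ge f(0)$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{dynkin}.}
For $h<u/2$ and $s\le\tau_h$, the vector $\xi_s$ lies in a fixed compact set $D_0\subset D$. Fix $\eps>0$. Let $\Pi^\pm$ be the polynomial in the definition of regularity, plus or minus $\eps(s-t+(v-u)^2)$. Then $\Pi^-\le W\le\Pi^+$ near $(t,u)$ for $s\ge t$. Take a continuous cutoff $0\le\chi\le1$, equal to $1$ near $(t,u)$ and supported where these inequalities hold and $|v-u|\le1$. Put
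\[
W^\pm=\chi\Pi^\pm+(1-\chi)W .
\]
Then $W^-\le W\le W^+$ for $s\ge t$, with equality at $(t,u)$. Also $|W^\pm-W|(t,v)\le2\eps\min\{1,(v-u)^2\}$. So at $(t,u)$ the generator applied to $W^\pm$ differs from the generator applied to $W$ by at most $C\eps$. This holds uniformly in $\xi\in D_0$, with $C$ independent of $\eps$.

The functions $W^\pm$ are smooth near $(t,u)$, so Dynkin's formula applies to them up to $\tau_h$ for small $h$. By dominated convergence, $\A^\xi W^\pm(s,v)$ is jointly continuous for $(s,v)$ near $(t,u)$ and $\xi\in D_0$. Since $\gamma$ is bounded, freezing the generator at $(t,u)$ changes the integral by $o(\E[\tau_h-t])$. Hence the error term in the lemma is at most $(C\eps+o(1))\,\E[\tau_h-t]$ in absolute value. As $\eps$ is arbitrary, the lemma follows.\qed

\end{document}
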